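# A Size-Independent Convergence Rate of the Alternating Direction Method of Multipliers for Anisotropic Total Variation Denoising of Arbitrary Images with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) converges linearly on convex quadratic programs, but the rate can deteriorate as the problem grows. We study this effect for anisotropic total variation denoising of an $n\times n$ image with white Gaussian noise, keeping the noise level, the bound on the regularization weights, and the ADMM parameters fixed. For every clean image, ADMM contracts globally by a factor $1-c/\log^2n$ with high probability, and this order is sharp. From the natural starting point, its expected mean-square error after $k$ iterations is at most $C\exp(-ck^{1/3})$, independently of $n$. The main step is a new theorem on the planar Gaussian random-field Ising model at zero temperature: boundary influence decays exponentially, uniformly over all mean fields and all bounded ferromagnetic couplings. The constants are not explicit.

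**Key words.** alternating direction method of multipliers, linear convergence rate, error bound, total variation, smoothed analysis, random-field Ising model

**AMS subject classifications.** 90C25, 65K10, 60K35, 82B44

## 1. Introduction

Let $V=\{1,\dots,n\}^2$, let $E$ be its set of nearest-neighbor edges, and let $D:\mathbb R^V\to\mathbb R^E$ be the forward difference matrix. We consider the anisotropic form of the total variation model [18],

$$\min\Big\{\frac12\|x-b\|^2+\sum_{e\in E}\nu_e|y_e|\Big\},\quad\text{s.t. } Dx-y=0, \tag{1.1}$$

with given weights $0\le\nu_e\le\nu$. The usual choice is $\nu_e\equiv\nu$. The observed image is

$$b=f+\sigma g, \tag{1.2}$$

where $f\in\mathbb R^V$ is the clean image, $\sigma>0$, and the $g_v$ are independent standard Gaussian variables.

Let $\Pi$ be the projection onto $P=\prod_e[-\nu_e,\nu_e]$. With penalty $\beta>0$ and relaxation factor $\alpha\in(0,2)$, the generalized ADMM of [10] for (1.1) is

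$$\begin{cases}
p^k=\Pi(z^k),\qquad y^k=(z^k-p^k)/\beta,\\
x^{k+1}=\arg\min_x\big\{\tfrac12\|x-b\|^2+\langle p^k,Dx\rangle+\tfrac\beta2\|Dx-y^k\|^2\big\},\\
z^{k+1}=z^k+\alpha\beta(Dx^{k+1}-y^k).
\end{cases}\tag{1.3}$$

Here $p^k$ is the multiplier, and $\alpha=1$ gives the classical method.

Han and Yuan [13] used the error bound of Luo and Tseng [16] to prove local linear convergence of ADMM for quadratic programs. Total variation restoration of a noisy image is one of their three examples, and they offered the theorem as an explanation of the method's practical efficiency. Related and more general results appear in [6, 12, 20]. These results do not say how the rate depends on the size of a noisy image. For graph total variation, Ye et al. [21] observed that rates from Hoffman's bound are uninformative and gave local rates in terms of the unknown active set. The dependence on size matters: on a constant image without noise, the contraction factor of (1.3) is no better than $1-O(n^{-2})$.

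We show that noise removes this polynomial dependence for every clean image. Fix $\nu,\sigma,\alpha,\beta$, and let $u$ be the optimal $x$ in (1.1). With constants independent of $n$, $f$, and the weights, we prove the following.

- With probability at least $1-n^{-2}$, every iteration from every starting point multiplies the squared distance to the fixed-point set by at most $1-c/\log^2n$. For bounded images and uniform weights, the order $\log^2n$ is sharp.
- From $z^0=\beta Db$, we have $n^{-2}\,\mathbb E\|x^{k+1}-u\|^2\le C\exp(-ck^{1/3})$. Thus $O(\log^3(1/\epsilon))$ iterations give mean-square accuracy $\epsilon$ at any resolution.

No regularity of $f$ and no smallness of $\nu/\sigma$ are required. This is a smoothed analysis in the sense of [19], at a fixed noise level.

The level sets of $u$ are Ising ground states [7, 8], so the analysis leads to the random-field Ising model. Following [3, 4], Ding and Xia [9] and Aizenman, Harel, and Peled [2] proved exponential decay of boundary influence in the plane for constant couplings and a constant mean field. Their proofs use the symmetries of that model to verify the tortuosity criterion of [1]. For strong disorder, percolation arguments work on general graphs; see, e.g., [14]. An arbitrary image has no symmetry, and its noise may be weak. Theorem 3.1 below proves exponential decay at zero temperature in this generality, which to our knowledge is new. Its proof borrows the surface tension and screening arguments of [2, 3, 9], but uses neither their decay theorems nor tortuosity.

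Section 2 collects the basic tools. Section 3 proves the decay theorem, and section 4 derives the rate of ADMM. Section 5 concludes.

## 2. Preliminaries

### 2.1. Notation

The norm $\|\cdot\|$ is Euclidean, so $\|D\|^2\le8$. We write $|\cdot|$ for cardinality or area, and $B(x,r)$ for an open disc. The positive constants $c,C$ may change from line to line.

### 2.2. Optimality conditions

The optimal multipliers and the fixed points of (1.3) are

$$P^*=\{p\in P: D^Tp=b-u\},\qquad Z^*=P^*+\beta Du.$$

Every $p^*\in P^*$ satisfies $p^*_e(Du)_e=\nu_e|(Du)_e|$, because an optimal multiplier does and $\langle p^*,Du\rangle$ is constant on $P^*$. Also $|u_v-b_v|\le4\nu$.

Let $\partial A$ denote the edge boundary of $A\subseteq V$. For $t\in\mathbb R$,

$$\sum_{e\in\partial A}\nu_e-\sum_{v\in A}(b_v-t)\ \ge\ \langle p^*,D1_A\rangle-\sum_{v\in A}(b_v-t)=\sum_{v\in A}(t-u_v), \tag{2.1}$$

with equality for $A=\{u>t\}$. Hence $\{u>t\}$ minimizes the left side.

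### 2.3. Ground states

A *model* consists of a function $f:\mathbb Z^2\to\mathbb R$ and weights $\nu_e\in[0,\nu]$ on the edges of $\mathbb Z^2$. Its field is $h=f+\sigma g$. For finite $\Lambda\subset\mathbb Z^2$ and $A\subseteq\mathbb Z^2$, put

$$H_h(A)=\sum_{e\in\partial A,\ e\text{ touches }\Lambda}\nu_e-\sum_{v\in A\cap\Lambda}h_v .$$

The plus boundary condition is $A\supseteq\Lambda^c$, and the minus boundary condition is $A\subseteq\Lambda$. Let $A^+_\Lambda$ be the part in $\Lambda$ of the largest plus minimizer, and let $A^-_\Lambda$ be the smallest minus minimizer. By submodularity, both increase with $h$. The part in $\Lambda$ of any minimizer, for any boundary condition, lies between them.

The *disagreement set* $\mathcal C_\Lambda=A^+_\Lambda\setminus A^-_\Lambda$ depends only on the field in $\Lambda$. A minimizer on $\Lambda$ also minimizes on each $W\subseteq\Lambda$ under its own boundary condition. Therefore

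$$\mathcal C_\Lambda\cap W\subseteq\mathcal C_W,\quad\text{with equality if all outer neighbors of $W$ lie in }\mathcal C_\Lambda. \tag{2.2}$$

### 2.4. A counting estimate

Suppose events indexed by $\mathbb Z^2$ each have probability at most $\epsilon$, and events at mutual $\ell^\infty$ distances greater than $r$ are independent. Allowing diagonal adjacency, there are at most $C^m$ connected sets of $m$ indices containing a given index. Each contains at least $m/(2r+1)^2$ indices with independent events. So, if $\epsilon$ is small enough in terms of $r$,

$$\mathbb P\{\text{all events occur on some connected set of at least $m$ indices containing a given one}\}\le e^{-m}. \tag{2.3}$$

## 3. Decay of boundary influence for arbitrary mean fields

In this section $\nu$ and $\sigma$ are fixed. We argue by contradiction. If disagreement paths crossed boxes at all scales, they would have a scaling limit consisting of Lipschitz curves. We show that, almost everywhere, such curves have at most one tangent line through a point. We then show that this is also impossible.

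### 3.1. Two bounds on the disagreement volume

Let $S\subset\Lambda$ have no neighbor in $\Lambda^c$. Let $M(S,\Lambda)$ be the largest number of vertex-disjoint paths in $\mathcal C_{\Lambda\setminus S}$ from a neighbor of $S$ to a neighbor of $\Lambda^c$. This number does not depend on the field in $S$.

Part (i) of the next lemma follows [3]. Part (ii) lets the test function depend on noise already revealed, as in the decision-tree inequality of [17].

**LEMMA 3.1.** *Write $M=M(S,\Lambda)$, and let $\zeta$ be a standard Gaussian variable.*

(i) *For $q>0$, given the field outside $S$, the conditional probability that $|\mathcal C_\Lambda\cap S|<q$ is at least $\mathbb P_\zeta\{|\zeta|>4\nu M|S|^{1/2}/(\sigma q)\}$.*

(ii) *Order $S$ linearly, and let each $\phi_v$ be a bounded function of the noise at the sites of $S$ preceding $v$. Then*

$$\mathbb E\sum_{v\in S\cap\mathcal C_\Lambda}\phi_v\le\frac{4\nu}{\sigma}\Big(\mathbb E\sum_{v\in S}\phi_v^2\Big)^{1/2}\,\mathbb EM. \tag{3.1}$$

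*Proof.* Let $\Phi(h)$ be the minimal minus energy less the minimal plus energy. It is Lipschitz, and $\partial\Phi/\partial h_v=1_{\{v\in\mathcal C_\Lambda\}}$ almost everywhere. We first claim that

$$\Phi(h')-\Phi(h'')\le8\nu M\quad\text{whenever $h'=h''=h$ outside } S. \tag{3.2}$$

By Menger's theorem, some set $T$ of $M$ vertices meets every path of the kind counted by $M$. Let $Y$ consist of $S$ and the vertices reachable from $S$ through $\mathcal C_{\Lambda\setminus S}\setminus T$.

Take a plus minimizer $A'$ for $h'$ and a minus minimizer $A''$ for $h''$, and exchange their parts in $Y^c$. This produces a minus competitor for $h'$ and a plus competitor for $h''$. The sum of the field terms is unchanged. The total cost of an edge can increase only if the edge joins $Y$ to a vertex $w\notin Y$ at which $A'$ and $A''$ differ. Such a vertex lies in $\mathcal C_{\Lambda\setminus S}\cup\Lambda^c$, and hence in $T$. There are at most $4M$ such edges, and each adds at most $2\nu$. This proves (3.2).

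For (i), condition also on the component of $g|_S$ orthogonal to $1_S$. The remaining randomness adds $\sigma\zeta|S|^{-1/2}1_S$ to the field. By (3.2), the set of $\zeta$ for which $|\mathcal C_\Lambda\cap S|\ge q$ has length at most $8\nu M|S|^{1/2}/(\sigma q)$. Among sets of a given length, the centered interval has the largest Gaussian measure.

For (ii), use (3.2) to choose $\Phi_0$, depending only on the field outside $S$, with $|\Phi-\Phi_0|\le4\nu M$. Since $\phi_v$ does not depend on $g_v$, Gaussian integration by parts gives

$$\sigma\,\mathbb E\sum_{v\in S\cap\mathcal C_\Lambda}\phi_v=\mathbb E\Big[(\Phi-\Phi_0)\sum_{v\in S}\phi_vg_v\Big]\le4\nu\,\mathbb EM\cdot\mathbb E\Big|\sum_{v\in S}\phi_vg_v\Big|.$$

The terms $\phi_vg_v$ are martingale differences, so (3.1) follows. ∎

### 3.2. Limit flows

Let $X(L)$ be the supremum, over all models, of the expected maximal number of vertex-disjoint paths in $\mathcal C_{(-4L,4L)^2\cap\mathbb Z^2}$ that cross $[0,L]\times[-2L,2L]$ from left to right. Until the end of section 3.5, suppose that

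$$\inf_{j\ge0} X(2^j)>0. \tag{3.3}$$

Then $2^jX(2^j)\to\infty$. Taking record values of this sequence, we obtain powers of two $L_i\to\infty$ with $X(2^{-j}L_i)\le2^jX(L_i)$ whenever $2^j\le L_i$. For each $i$, choose a model whose expected crossing number $\chi_i$ at scale $L_i$ is at least $X(L_i)/2$.

Rescale the $i$th lattice by $1/L_i$. Planar sets now also stand for the lattice sites they contain. For bounded open $U\subset\mathbb R^2$, define the measures

$$\mu_i^U(\cdot)=\frac{\mathbb E|\mathcal C_U\cap\cdot\,|}{\chi_iL_i}.$$

Let $S\subset U$ be compact, and choose a dyadic $s$ much smaller than its distance to $U^c$. Every path counted by $M(S,U)$ crosses, in the short direction, one of a fixed finite family of $s\times4s$ rectangles at distance more than $10s$ from $S\cup U^c$. The class of models is invariant under lattice symmetries. Thus (2.2) gives $\mathbb EM(S,U)\le CX(sL_i)\le C\chi_i$ for large $i$, and (3.1) becomes

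$$\frac1{\chi_iL_i}\,\mathbb E\sum_{v\in S\cap\mathcal C_U}\phi_v\le C(S,U)\Big(L_i^{-2}\,\mathbb E\sum_{v\in S}\phi_v^2\Big)^{1/2}. \tag{3.4}$$

In particular, the measures $\mu_i^U$ are locally bounded. Put

$$U_0=(-4,4)^2,\qquad U_1=U_0\setminus([1/3,2/3]\times\mathbb R).$$

Pass to a subsequence along which $\mu_i^U$ converges vaguely to a measure $\mu^U$, for $U=U_0$, $U=U_1$, and every disc with rational center and radius.

An *arc in $\mathcal C_U$* is a subarc of a simple lattice path, drawn with straight edges, whose vertices lie in $\mathcal C_U$. Fix a compact $K\subset U$ and $\ell\ge1$. Suppose that, for each $i$, we have a random family of disjoint arcs in $\mathcal C_U$, contained in $K$, with lengths in $[1/\ell,\ell]$. Parametrize them by $[0,1]$ at constant speed. Let $\pi_i$ be the expected counting measure of this family, divided by $\chi_i$.

By (3.4), the $\pi_i$ have bounded mass on the compact space of $\ell$-Lipschitz curves in $K$. We call any subsequential weak limit $\pi$ a *limit flow*. Its *occupation measure* $\omega$ is the image of $\pi\otimes dt$ under $(\gamma,t)\mapsto\gamma(t)$.

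Because the arcs are disjoint, for continuous $\phi\ge0$ with compact support in $U$,

$$\int\phi\,d\omega\le C\limsup_i\int\phi\,d\mu_i^U. \tag{3.5}$$

Together with (3.4), this shows that **$\omega$ has a density in $L^2$.**

### 3.3. Tubes along limit curves are crossed with high probability

Fix a countable dense set $\Theta$ of unit vectors. Take an integer $\lambda\ge40$, a direction $\theta\in\Theta$, and a rational $\tau>0$. Put $\rho_j=\lambda^{-j}$. The half-open squares of the grid $\rho_j\mathbb Z^2$ form *generation $j$*, and $Q_j(x)$ is the one containing $x$.

For such a square $Q$, with side $\rho$, translate its center by $-4\lambda^3\rho\theta$. Centered at the resulting point, let

- $R(Q)$ be the rectangle of length $\lambda\rho$ in direction $\theta$ and width $4\rho$;
- $B(Q)$ be the disc of radius $\lambda^3\rho$.

Call $Q$ *good* if $\mathcal C_{B(Q)}$ contains at least $\tau\rho\chi_i$ disjoint arcs in $R(Q)$ joining its two short sides. By a diagonal argument, we may assume that

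$$\epsilon_{\lambda,\theta,\tau}(Q)=\lim_i\mathbb P\{Q\text{ is not good}\}$$

exists for all these countably many choices. Define the deterministic set

$$\mathcal Z(\lambda,\theta)=\Big\{x:\ \sum_{j\ge0}\epsilon_{\lambda,\theta,\tau}(Q_j(x))<\infty\text{ for some }\tau\Big\}.$$

For positive integers $a$, define also the set of velocities

$$\mathcal V(\lambda,\theta,a)=\{\xi\in\mathbb R^2:\ a\,\xi\cdot\theta>5\lambda^3,\ a|\xi\cdot\theta^\perp|<1\}.$$

**LEMMA 3.2.** *Let $\pi$ be a limit flow. For $\pi\otimes dt$-almost every $(\gamma,t)$ with $\gamma'(t)\in\mathcal V(\lambda,\theta,a)$, we have $\gamma(t)\in\mathcal Z(\lambda,\theta)$.*

*Proof.* Call $(\gamma,t)$ *straight at $j$* if $t>a\rho_j$ and

$$(\gamma(t)-\gamma(t-a\rho_j))\cdot\theta>5\lambda^3\rho_j,\qquad\max_{t-a\rho_j\le s\le t}|(\gamma(t)-\gamma(s))\cdot\theta^\perp|<\rho_j.$$

This is an open condition. It holds for all large $j$ if $\gamma'(t)\in\mathcal V(\lambda,\theta,a)$. It implies that $\gamma$ crosses $R(Q_j(\gamma(t)))$ lengthwise during $[t-a\rho_j,t]$.

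Fix a compact neighborhood $S\subset U$ of $K$. Take $j_0$ so large that $Q\cup B(Q)\subset S$ for every square $Q$ of generation at least $j_0$ meeting $K$. Fix $\tau$, a number $T>0$, and $j_1>j_0$. Let $O$ be the union of the interiors of those generation-$j_1$ squares that meet $K$ and on which

$$\sum_{j=j_0}^{j_1}\epsilon_{\lambda,\theta,\tau}(Q_j(x))\ge T.$$

Call $(\gamma,t)$ *marked* if $\gamma(t)\in O$ and the pair is straight at every $j\in[j_0,j_1]$. We bound the $\pi_i\otimes dt$-measure of the marked pairs by splitting each realization into two cases.

First, suppose that $\gamma(t)$ lies in a square of generation $j\in[j_0,j_1]$ that is not good. Let $Q$ be the largest such square, with side $\rho$. On each arc, choose a maximal set of marked times in $Q$ with mutual distances greater than $a\rho$. These times yield disjoint crossings of $R(Q)$, which lie in $\mathcal C_{B(Q)}$ by (2.2). So fewer than $\tau\rho\chi_i$ times are chosen in all, and the total marked time in $Q$ is at most $2a\tau\rho^2\chi_i$. The maximal squares $Q$ are disjoint. This case therefore contributes at most $2a\tau|S|$.

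Second, suppose that all these squares are good. Let $\phi_v$ be the indicator that $v\in O$ and $Q_j(v)$ is good for every $j\in[j_0,j_1]$. The discs $B(Q_j(v))$ lie in the half-plane $\{w:w\cdot\theta<v\cdot\theta\}$. Hence (3.4) applies when $S$ is ordered by $v\cdot\theta$. These discs are also pairwise disjoint, so independence gives

$$\limsup_i L_i^{-2}\,\mathbb E\sum_v\phi_v^2\le|S|e^{-T}.$$

For large $i$, the lattice edge containing $\gamma(t)$ has an endpoint in the same open generation-$j_1$ square, and $\phi=1$ there. By (3.4), this case contributes at most $Ce^{-T/2}$ in the limit, with $C$ independent of $j_1,\tau,T$.

The marked pairs form an open set, so their $\pi\otimes dt$-measure is at most $2a\tau|S|+Ce^{-T/2}$. Now consider a pair that is straight at every $j\ge j_0$ and has $\gamma(t)\notin\mathcal Z(\lambda,\theta)$. It is marked for all large $j_1$, unless $\gamma(t)$ lies on a grid line, and grid lines are $\omega$-null. By Fatou's lemma, such pairs obey the same bound. Let $\tau\to0$ and $T\to\infty$, and take the union over $j_0$. ∎

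### 3.4. Two directions cannot coexist

**LEMMA 3.3.** *If $|\theta_1\cdot\theta_2^\perp|\ge40/\lambda$, then $\mathcal Z(\lambda,\theta_1)\cap\mathcal Z(\lambda,\theta_2)$ has area zero.*

*Proof.* Otherwise there are $\tau$ and a bounded set $G$ of positive area on which both sums $\sum_j\epsilon_r(Q_j(x))$ are bounded, where $\epsilon_r=\epsilon_{\lambda,\theta_r,\tau}$ for $r=1,2$.

*Step 1: choice of a point.* Put

$$Q_{j,r}^\pm(x)=Q_j\big(x+4\lambda^3\rho_j\theta_r\pm5\rho_j\theta_r^\perp\big).$$

For these squares, goodness always refers to the direction $\theta_r$. Let $\tilde\epsilon_r(Q)=\epsilon_r(Q)$ if $|Q\cap G|\ge|Q|/2$, and let it be zero otherwise. Then

$$\int\sum_j\tilde\epsilon_r(Q^\pm_{j,r}(x))\,dx=\sum_Q|Q|\,\tilde\epsilon_r(Q)\le2\int_G\sum_j\epsilon_r(Q_j(x))\,dx<\infty.$$

At a density point $x$ of $G$, the functions $\tilde\epsilon_r$ and $\epsilon_r$ agree on $Q^\pm_{j,r}(x)$ for large $j$. We can therefore fix $x$ and $j_0$ with

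$$\sum_{j\ge j_0}\sum_{r,\pm}\epsilon_r(Q^\pm_{j,r}(x))<\frac18. \tag{3.6}$$

By differentiation of measures, we may also require that $\mu^U(\overline{B(x,s)})=O(s^2)$ as $s\to0$ for every rational disc $U\ni x$. Fix such a disc with $B(x,\lambda\rho_{j_0})\subset U\subset B(x,\lambda^2\rho_{j_0})$.

*Step 2: nested circuits.* The rectangle $R(Q^\pm_{j,r})$ lies in $B(x,\lambda\rho_j)$ and in the strip

$$2\rho_j<\pm(w-x)\cdot\theta_r^\perp<8\rho_j.$$

It extends at least $(\lambda/2-1)\rho_j$ from $x$ in both directions $\pm\theta_r$. The parallelogram bounded by the outer edges of the four strips lies within distance $0.4\lambda\rho_j$ of $x$. If all four squares are good, four lengthwise crossings therefore contain a lattice circuit $\Gamma_j$ that surrounds $B(x,2\rho_j)$ and lies in $B(x,\lambda\rho_j/2)$.

Suppose all the squares $Q^\pm_{j,r}$ with $j_0\le j\le J$ are good. We claim that all the circuits $\Gamma_j$ lie in $\mathcal C_U$. For $j=j_0$ this follows from (2.2), since each disc $B(Q^\pm_{j_0,r})$ contains $U$.

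If $\Gamma_{j-1}\subset\mathcal C_U$, let $W$ be its interior. The equality case of (2.2) gives $\mathcal C_W=\mathcal C_U\cap W$. Moreover, $W$ contains the four rectangles of generation $j$ and is contained in their four discs. Thus $\Gamma_j\subset\mathcal C_W\subset\mathcal C_U$, proving the claim. By (3.6), for fixed $J$ and large $i$, this event has probability at least $3/4$.

*Step 3: the contradiction.* Take $J\ge j_0+2$ large. Write $\rho=\rho_J$, $Q=Q^+_{J,1}(x)$, $S=B(x,\lambda\rho)$, and $\Lambda=B(Q)$.

On the event of Step 2, let $W$ be the region between $\Gamma_{J-1}$ and $\Gamma_{J-2}$. It is contained in $\Lambda\setminus S$ and contains the annulus $\lambda^2\rho/2<|w-x|<2\lambda^2\rho$. By (2.2),

$$\mathcal C_{\Lambda\setminus S}\cap W\subseteq\mathcal C_W=\mathcal C_U\cap W.$$

Every path counted by $M(S,\Lambda)$ crosses this annulus. Hence

$$\rho L_i\,M(S,\Lambda)\le|\mathcal C_U\cap B(x,2\lambda^2\rho)|.$$

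By Markov's inequality and the choice of $x$, the right side is at most $C\rho^2\chi_iL_i$ with probability at least $3/4$ for large $i$, where $C$ is independent of $J$. Thus $M(S,\Lambda)\le C\rho\chi_i$ with probability at least $1/2$.

Apply Lemma 3.1(i) with $q=\tau\rho^2\chi_iL_i$. Since $S$ has at most $(2\lambda\rho L_i)^2$ sites, we get $\mathbb P\{|\mathcal C_\Lambda\cap S|<q\}\ge c$, with $c>0$ independent of $J$. But if $Q$ is good, its crossings place at least $q$ sites of $\mathcal C_\Lambda$ in $S$. So $\epsilon_1(Q^+_{J,1}(x))\ge c$ for all large $J$, contradicting (3.6). ∎

**COROLLARY 3.1.** *For almost every $x$ there is a subspace $\mathcal T(x)\subset\mathbb R^2$ of dimension at most one such that every limit flow $\pi$ satisfies $\gamma'(t)\in\mathcal T(\gamma(t))$ for $\pi\otimes dt$-almost every $(\gamma,t)$.*

*Proof.* Let $\mathcal T(x)$ be spanned by the vectors $\xi\ne0$ with the following property: $x\in\mathcal Z(\lambda,\theta)$ whenever $\xi\in\mathcal V(\lambda,\theta,a)$. Lemma 3.2 gives the tangency.

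Suppose two such vectors are not parallel. Choose $\lambda$ large, then $a$ large, and then $\theta_1,\theta_2\in\Theta$ close to their directions. This places $x$ in one of the countably many null sets of Lemma 3.3. ∎

### 3.5. One direction is also impossible

**LEMMA 3.4.** *Assumption (3.3) is false.*

*Proof. Step 1: a stream function.* Take the paths that define $\chi_i$, shortened so that only their endpoints touch the vertical sides of $[0,1]\times[-2,2]$. By (3.4), their expected total length is at most $C\chi_i$. Discarding those longer than a large constant gives a limit flow $\pi$ of mass $m_0\ge1/2$. Let $\omega$ be its occupation measure.

Almost no curve passes through a given point $x$. Indeed, the function $w\mapsto(|w-x|\log(1/|w-x|))^{-1}$, cut off near $x$, lies in $L^2$ and so is $\omega$-integrable. Its time integral along any Lipschitz curve through $x$ is infinite.

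Let $\Omega=(0,1)\times(-3,3)$, and close each curve along the lower part of $\partial\Omega$. Let $w_\gamma(x)$ be the clockwise winding number of the closed curve about $x\in\Omega$. It equals $0$ or $1$ off the curve, since $\gamma$ is a uniform limit of simple crossings. Define

$$\psi(x)=\int w_\gamma(x)\,d\pi(\gamma).$$

By the preceding paragraph and dominated convergence, $\psi$ is continuous on $\Omega$. It equals $m_0$ below height $-2$ and $0$ above height $2$.

By Green's formula, $\nabla\psi$ is the rotation by a right angle of the vector measure $\iint\gamma'(t)\,\delta_{\gamma(t)}\,dt\,d\pi$. Consequently, using (3.5) and Corollary 3.1,

$$\nabla\psi\in L^2(\Omega),\qquad|\nabla\psi|\,dx\le C\omega\le C\mu^{U_0},\qquad\nabla\psi(x)\perp\mathcal T(x)\ \text{ a.e.} \tag{3.7}$$

*Step 2: limit flows do not change $\psi$.* Let $\tilde\pi$ be any limit flow in a compact subset $K$ of $\Omega$, and let $\psi_s$ be mollifications of $\psi$. The occupation density of $\tilde\pi$ lies in $L^2$, and $\nabla\psi(\gamma)\cdot\gamma'=0$ almost everywhere. Hence

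$$\int|\psi_s(\gamma(1))-\psi_s(\gamma(0))|\,d\tilde\pi\le C\|\nabla\psi_s-\nabla\psi\|_{L^2(K)}\to0.$$

Thus $\psi(\gamma(1))=\psi(\gamma(0))$ for $\tilde\pi$-almost every curve. This argument goes back to [11]; tangent fields of families of curves are studied in [5].

*Step 3: a thin stream tube.* Let $[s-3\eta,s+3\eta]\subset(0,m_0)$, and set

$$S=\{x\in\Omega:|\psi-s|<\eta,\ \tfrac25<x_1<\tfrac35\},$$

$$F=\{x\in\Omega:|\psi-s|\le3\eta,\ \tfrac1{10}\le x_1\le\tfrac9{10}\}.$$

Let $F'$ be the part of $F$ where $x_1\le1/5$ or $x_1\ge4/5$. Follow each path counted by $M(S,U_0)$ until it first reaches $|\psi-s|=3\eta$ or $x_1\in\{1/10,9/10\}$.

In the first case, the path contains an arc in the compact set $F\cap\{|\psi-s|\ge2\eta\}$ along which $\psi$ changes by $\eta$. These arcs lie in $\mathcal C_{U_0\setminus\overline S}$, and uniform continuity bounds their lengths below. By (3.4), the expected number longer than $\ell$ is at most $C\chi_i/\ell$. By Step 2, the expected number of the others is $o(\chi_i)$. As $\ell$ is arbitrary, the first case accounts for $o(\chi_i)$ paths in expectation.

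In the second case, the path has at least $L_i/11$ vertices in $F'$, and they lie in $\mathcal C_{U_1}$ by (2.2). Therefore

$$\limsup_i\chi_i^{-1}\,\mathbb EM(S,U_0)\le11\,\mu^{U_1}(F').$$

On almost every vertical line in $\Omega$, the function $\psi$ is absolutely continuous and passes from $m_0$ to $0$. So $\int_S|\nabla\psi|\ge2\eta/5$. Combining (3.7) with (3.1) for $\phi\equiv1$, we obtain

$$c\eta\le\mu^{U_0}(S)\le C\,|F|^{1/2}\,\mu^{U_1}(F'), \tag{3.8}$$

with constants independent of $s$ and $\eta$.

For small $\eta$, there are at least $m_0/(8\eta)$ choices of $s$ with disjoint sets $F$. The corresponding sets $F'$ all lie in one compact subset of $U_1$. Hence some choice satisfies $|F|+\mu^{U_1}(F')\le C\eta$. Then (3.8) gives $c\eta\le C\eta^{3/2}$, which fails as $\eta\to0$. ∎

We now return to the unscaled lattice.

**THEOREM 3.1.** *For all $\nu,\sigma>0$ there are $c,C>0$ such that, for every $f:\mathbb Z^2\to\mathbb R$, all weights $\nu_e\in[0,\nu]$, and every integer $R\ge1$, the box $\Lambda_R=\{-R,\dots,R\}^2$ satisfies*

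$$\mathbb P\{0\in\mathcal C_{\Lambda_R}\}\le Ce^{-cR}.$$

*Proof.* For $y\in L\mathbb Z^2$, consider the four $L\times4L$ rectangles covering the square annulus about $y$ with radii $L$ and $2L$. Let $\mathcal E_y$ be the event that at least one of them is crossed as in the definition of $X(L)$. These events have a dependence range that is bounded in units of $L$, and their probabilities are at most $4X(L)$. By Lemma 3.4, we can fix $L$ so that (2.3) applies.

Let $R$ be large. If $M(\{0\},\Lambda_R)\ge1$, a disagreement path runs from distance $10L$ to distance $R-10L$. By (2.2), $\mathcal E_y$ then occurs on a connected set of at least $cR/L$ indices, containing one of a bounded number of indices near the origin. So this event has probability at most $Ce^{-cR}$. Finally apply (3.1) with $S=\{0\}$, noting that $M\le4$. ∎

## 4. Global linear convergence of ADMM for (1.1)

For $\delta>0$, call an edge *flat* if $|(Du)_e|\le\delta$. The connected components of $V$ under flat edges are *clusters*. Let $N_m$ be the number of pixels in clusters with more than $m$ pixels. We first show that large clusters are rare.

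**LEMMA 4.1.** *There are $\delta,c,C>0$, depending only on $\nu$ and $\sigma$, such that under (1.2) we have $\mathbb EN_m\le Cn^2e^{-cm}$ for all $m\ge1$.*

*Proof.* Extend the data to a model on $\mathbb Z^2$, giving weight zero to all edges outside $E$. Let $L$ be a large integer, and put $\delta=L^{-8}$. For $v\in V$ define

$$u_v^\pm=\sup\{t: v\in A^\pm_{v+\Lambda_L}\text{ for the field }h-t\},\qquad w_v=u_v^+-u_v^-.$$

By (2.1), $u_v^-\le u_v\le u_v^+$.

If $u_v^-<t<u_v^+$, then $v$ is a disagreement site for the field $h-t$, and so $|h_v-t|\le4\nu$. Theorem 3.1 gives

$$\mathbb Ew_v\le\int\min\big\{Ce^{-cL},\ \mathbb P(|h_v-t|\le4\nu)\big\}\,dt\le Ce^{-cL/2}.$$

Adding a constant to the field on $v+\Lambda_L$ adds the same constant to $u_v^+$. Conditioning on the mean-zero part of the noise there shows that $u_v^+$ has a density bounded by $CL$.

If $\|v-v'\|_\infty=2L+1$, then $u_v^+$ and $u_{v'}^+$ are independent. Distinguishing whether $w_v+w_{v'}$ exceeds $L^{-6}$, we get

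$$\mathbb P\big\{|u_v^+-u_{v'}^+|\le w_v+w_{v'}+\delta(4L+3)^2\big\}\le CL^{-5}. \tag{4.1}$$

Tile the lattice by $L\times L$ blocks. Call a block *bad* if the event in (4.1) occurs for some pixel $v$ in it and some such pixel $v'$. This has probability at most $CL^{-2}$, and the dependence range is bounded in block units. Fix $L$ so that (2.3) applies.

In a cluster with more than $(4L+1)^2$ pixels, every pixel $v$ is joined to some $v'$ at distance $2L+1$ by a flat path of at most $(4L+3)^2$ edges. So all blocks meeting the cluster are bad. If the cluster has more than $m$ pixels, these blocks form a connected set of size at least $m/L^2$. Apply (2.3) and sum over the pixels. ∎

Fix this $\delta$. For $p\in P$ and $p^*\in P^*$, put

$$s(p)=\langle p^*-p,Du\rangle=\sum_e|(Du)_e|\,|p_e-p_e^*|.$$

Neither $s(p)$ nor $D^T(p-p^*)$ depends on the choice of $p^*$. The next lemma is the error bound that takes the place of the one in [16].

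**LEMMA 4.2.** *For every $p\in P$ and $m\ge1$,*

$$\operatorname{dist}^2(p,P^*)\le m^2\Big(\|D^T(p-p^*)\|^2+\frac{10\nu}{\delta}s(p)\Big)+8\nu^2N_m.$$

*Proof.* Let $p'$ equal $p$ on flat edges and $p^*$ elsewhere. Then $\|p-p'\|^2\le(2\nu/\delta)s(p)$. Also $d=D^T(p^*-p')$ satisfies

$$\|d\|^2\le2\|D^T(p-p^*)\|^2+16\|p-p'\|^2.$$

The flow $p^*-p'$ is supported on flat edges. Decompose it into simple paths and cycles that follow its direction on each edge, and let $q$ be the sum of the paths. Then $D^Tq=d$, and each $p'_e+q_e$ lies between $p'_e$ and $p^*_e$. So $p'+q\in P^*$.

In a cluster $K$, the paths have total value $\|d_K\|_1/2$. If $|K|\le m$, then

$$\|q_K\|^2\le\|q_K\|_\infty\|q_K\|_1\le\frac m4\|d_K\|_1^2\le\frac{m^2}4\|d_K\|^2.$$

In any cluster, $\|q_K\|^2\le8\nu^2|K|$. Since $p-p'$ and $q$ have disjoint supports, $\operatorname{dist}^2(p,P^*)\le\|p-p'\|^2+\|q\|^2$. Summing these bounds proves the assertion. ∎

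Write $d_k=\operatorname{dist}(z^k,Z^*)$.

**LEMMA 4.3.** *There is $c\in(0,1)$, depending only on $\alpha,\beta,\nu/\delta$, such that for all $m\ge1$ and $k\ge0$,*

$$d_{k+1}^2-16\nu^2N_m\le\Big(1-\frac c{m^2}\Big)\big(d_k^2-16\nu^2N_m\big). \tag{4.2}$$

*Moreover, $2\alpha\beta\|x^{k+1}-u\|^2\le d_k^2$.*

*Proof.* Write $x=x^{k+1}$, $r=\beta(Dx-y^k)$, and $z^*=p^*+\beta Du$. The optimality condition for $x$ and the definition of $r$ give

$$D^T(p^k-p^*+r)=u-x,\qquad\beta(y^k-Du)+r=\beta D(x-u). \tag{4.3}$$

Hence $\langle p^k-p^*+r,\ \beta(y^k-Du)+r\rangle=-\beta\|x-u\|^2$. Expanding this identity and using $z^{k+1}=z^k+\alpha r$, we find

$$\|z^{k+1}-z^*\|^2=\|z^k-z^*\|^2-\alpha(2-\alpha)\|r\|^2-2\alpha\beta\big(\|x-u\|^2+\langle p^k-p^*,y^k\rangle+s(p^k)\big).$$

The projection property gives $\langle p^k-p^*,y^k\rangle\ge0$. Take $z^*$ nearest to $z^k$. This proves the last assertion of the lemma, and also

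$$d_{k+1}^2\le d_k^2-c\,e_k,\qquad e_k:=\|r\|^2+\|x-u\|^2+s(p^k).$$

On the other hand, Lemma 4.2 and (4.3) give

$$d_k^2\le2\operatorname{dist}^2(p^k,P^*)+2\beta^2\|y^k-Du\|^2\le Cm^2e_k+16\nu^2N_m.$$

The last two inequalities imply (4.2). ∎

We can now state the main result.

**THEOREM 4.1.** *Fix $\nu,\sigma,\beta>0$ and $\alpha\in(0,2)$. There are $c,C>0$, depending only on these four numbers, such that the following holds for every $n\ge2$, every $f\in\mathbb R^V$, and all weights $\nu_e\in[0,\nu]$, with $b$ given by (1.2).*

(i) *With probability at least $1-n^{-2}$, for every starting point $z^0$ and every $k\ge0$, the scheme (1.3) satisfies*

$$\operatorname{dist}^2(z^{k+1},Z^*)\le\Big(1-\frac c{\log^2n}\Big)\operatorname{dist}^2(z^k,Z^*).$$

(ii) *If $z^0=\beta Db$, then for every $k\ge0$,*

$$\frac1{n^2}\,\mathbb E\|x^{k+1}-u\|^2\le C\exp(-ck^{1/3}).$$

*Proof.* For (i), take $m=\lceil C'\log n\rceil$ with $C'$ large. Lemma 4.1 gives $\mathbb P\{N_m>0\}\le n^{-2}$. On the complementary event, (4.2) is the assertion.

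For (ii), the bound $|u_v-b_v|\le4\nu$ gives $d_0^2\le Cn^2$. Iterating (4.2) and using Lemma 4.1,

$$\mathbb Ed_k^2\le Cn^2\big(e^{-ck/m^2}+e^{-cm}\big).$$

Choose $m=\lceil(k+1)^{1/3}\rceil$ and apply the last assertion of Lemma 4.3. ∎

The order of the contraction factor cannot be improved, and the noise cannot be omitted.

**THEOREM 4.2.** *Let $\nu_e\equiv\nu$, and fix $\alpha,\beta$ as above.*

(i) *Fix $\sigma,F>0$, and let $\|f\|_\infty\le F$. With probability tending to one as $n\to\infty$, there are starting points $z^0\notin Z^*$ arbitrarily near $Z^*$ with $d_1\ge(1-C/\log^2n)\,d_0$. Here $C$ depends only on $\nu,\sigma,F,\alpha,\beta$.*

(ii) *If $b$ is constant, there are such points with $d_1\ge(1-\alpha\beta\pi^2/n^2)\,d_0$.*

*Proof.* Let $z^*=p^*+\beta Du$. Suppose $q\ne0$ is orthogonal to $Z^*-z^*$ and is supported on edges with $(Du)_e=0$ and $|p_e^*|<\nu$. For small $\epsilon>0$ and $z^0=z^*+\epsilon q$, we have $d_0=\epsilon\|q\|$ and

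$$z^1-z^*=\epsilon\big(q-\alpha\beta D(I+\beta D^TD)^{-1}D^Tq\big).$$

Taking the inner product with $q$ gives

$$d_1\ge\big(1-\alpha\beta\|D^Tq\|^2/\|q\|^2\big)\,d_0. \tag{4.4}$$

For (ii), take $p^*=0$ and $q=D\varphi$, where $\varphi_v=\cos(\pi(v_1-\tfrac12)/n)$. The quotient in (4.4) is $4\sin^2(\pi/2n)\le\pi^2/n^2$.

For (i), consider a horizontal segment of $\ell$ interior pixels, numbered $1,\dots,\ell$. Let $\kappa_j\in\{2,3\}$ count the neighbors of pixel $j$ outside the segment. Consider the event that $b>12\nu$ at all these neighbors and

$$\Big|\sum_{j\le J}(b_j+\nu\kappa_j)\Big|<\frac\nu4\qquad(1\le J\le\ell).$$

Revealing the pixels one at a time shows that this event has probability at least $e^{-C\ell}$. There are at least $cn^2/\ell$ locations with disjoint neighborhoods. For $\ell=\lfloor c'\log n\rfloor$ with $c'$ small, the event therefore occurs somewhere with probability tending to one.

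On this event, $u\le7.5\nu$ on the segment and $u>8\nu$ at its outside neighbors. So the multipliers on all edges leaving the segment are saturated. The remaining optimality conditions are those of one-dimensional denoising with data $b_j+\nu\kappa_j$. By the partial-sum bounds, the solution of that problem is constant, and its unique multipliers satisfy $|p_e^*|<\nu/2$.

Thus all points of $Z^*$ agree on the edges of the segment. Put $q=\sin(\pi j/\ell)$ on its $j$th edge and $q=0$ elsewhere. Then $\|D^Tq\|^2\le\pi^2\|q\|^2/\ell^2$, and (4.4) proves (i). ∎

*Remark 4.1.* The constants in Theorem 4.1 do not depend on $f$. By conditioning, the theorem therefore holds for any noise that is the sum of $\sigma g$ and an independent random field. This includes every Gaussian noise whose covariance is at least $\sigma^2I$.

*Remark 4.2.* The $x$-subproblem in (1.3) can be solved by fast cosine transforms. Theorem 4.1(ii) then gives expected mean-square accuracy $\epsilon$ in $O(n^2\log n\,\log^3(1/\epsilon))$ arithmetic operations.

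## 5. Conclusions

For planar anisotropic total variation denoising, any fixed amount of white Gaussian noise makes the contraction factor of ADMM at most $1-c/\log^2n$ with high probability, for every clean image. It also makes the iteration count for a given mean-square accuracy independent of the image size. The reason is that nearly flat regions of the solution are small, which follows from a decay theorem for the random-field Ising model that requires no homogeneity.

Three restrictions remain. Lemma 3.4 is proved by compactness, so we obtain no estimate of how the constants depend on $\nu/\sigma$. The level-set reduction (2.1) does not cover blurring operators or the isotropic discretization. Finally, the argument is planar, and the analogue of Theorem 3.1 is false in three dimensions at weak noise [15].
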